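# Linear attention pays for what it forgets: the exact recall-memory frontier of decay-free hybrids

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrids of linear attention and short sliding windows, such as Based, aim to serve long contexts from a fixed-size state. We determine how much state they need, optimizing over all feature maps and depths. On every stationary ergodic source, the state per token needed to reach a given loss equals the least rate at which *any* finite-state recurrent model with that loss *erases* information. For recall tasks on independent inputs we compute this rate in closed form. We also find the perplexity floor of hybrids with sublinear state: on a stream of independent documents that may end at any token, it is that of an n-gram model. On worst-case inputs of length $N$, every finite-state task needs total memory either $O(\log N)$ or $\Theta(\sqrt N)$. The upper bounds rest on a construction in which $O(\log N)$ constant-size counters, with no feedback, track products in any finite group exactly.

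## 1 Introduction

Arora et al. (2024) argue that recall is governed by the size of a model's recurrent state. Their architecture, Based, moves along the recall-memory tradeoff using two dials: the width of a sliding window and the state size of linear attention. They hypothesize that linear attention alone is too imprecise to shift tokens, they observe that a tiny window repairs this, and they train their largest models without decay.

Their $\Omega(N)$ state lower bound does not address these choices. It applies to all recurrent models alike and counts the key-value pairs that must be held *at the same time*. It says nothing about a long stream in which a few facts are live and keep changing. We therefore ask: *what exactly is the Pareto frontier of linear attention with sliding windows?*

We show that it is the frontier of reversible computation. Let $M$ be the number of bits of linear attention state and $W$ the receptive field of the local layers.

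1. **The frontier** (Theorem 3.1). The optimal $M/N$ at each loss equals the optimal erasure rate of unrestricted finite-state models. In other words, Landauer's principle holds with equality.
2. **A closed form** (Theorem 3.2). For recall on independent inputs, this rate is the information that the task still holds about a token when it leaves the window.
3. **Sublinear state** (Theorem 3.3). If $M=o(N)$, the model can use only information that is common to the past and the future and that evolves reversibly.
4. **Worst-case inputs** (Theorem 3.4). Each finite-state task either needs only $O(\log N)$ memory or obeys $(M+1)(W+1)=\Theta(N)$.

The lower bounds hold at every depth. The main obstacle to matching them is that a linear attention layer cannot read its own state before writing to it. Theorem 4.1 removes this obstacle.

## 2 Preliminaries and Related Work

**Hybrids.** Linear attention (Katharopoulos et al., 2020) adds $\phi(k_t)^\top v_t$ and $\phi(k_t)$ to running sums. We keep only this additive structure. Tokens come from a finite vocabulary of size $c$, and logarithms are base 2.

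**Definition 2.1 (Hybrid).** A hybrid for length $N$ starts from $h^0_t=x_t$ and applies any number of layers of two kinds, in any order:

- *Local:* $h^i_t=\psi^i_t(h^{i-1}_{t-w_i},\dots,h^{i-1}_t)$, with $w_i\ge0$ and padding before position 1.
- *Additive:* $s^i_t=s^i_{t-1}+\varphi^i_t(h^{i-1}_t)$ and $h^i_t=\psi^i_t(h^{i-1}_t,s^i_t)$, where $s^i_t$ lies in a finite abelian group $\Gamma_i$ and $s_0^i=0$.

The maps $\varphi,\psi$ are arbitrary, and the top layer outputs $y_t$. The *receptive field* is $W=\sum w_i$, and the *state size* is $M=\sum\log|\Gamma_i|$. We write $S_t$ for the tuple of additive states and $u_t=x_{t-W:t}$ for the padded window.

This covers sliding window attention, short convolutions, MLPs, positional encodings, and linear attention with any feature map and exact fixed-point accumulators. It excludes decay, state resets and lossy floating-point accumulation. The local layers cache at least $W$ bits, and our constructions cache just $W$ tokens.

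Conversely, an additive layer is linear attention with a constant feature map, placed between position-wise maps. If accumulators may not wrap around, the $O(\log N)$ state bounds below become $O(\log^2N)$.

**Definition 2.2 (Finite-state model).** A finite-state model has a finite state set $\mathcal Q$, a start state $q_0$, and arbitrary rules $Q_t=\delta(Q_{t-1},u_t)$ and $y_t=o(Q_{t-1},u_t)$. On a random input with windows $U_t$, its *erasure rate* is
$$e_W=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N H(Q_{t-1}\mid Q_t,U_t).$$
A *task* is a finite-state model that reads only $x_t$, has all states reachable, and in which any two states give different outputs on some word. A word of length $|\mathcal Q|$ then suffices to distinguish them.

**Lower bounds for recall.** Arora et al. (2024), Jelassi et al. (2024) and Ye et al. (2026) bound the information crossing one cut of the input. For a finite-state task this gives only a constant. The flip-flop task (Liu et al., 2023b) is solvable with input-dependent gates (Sarrof et al., 2024), but not by fixed programs of counters and local relations (Huang et al., 2025). Schlag et al. (2021) observed that additive writes handle reassigned keys poorly. Recent experiments without reassignment find little benefit from decay (Boesch and Wee, 2026; Lindqvist and Orvieto, 2026), which is consistent with our results.

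**Reversible computation.** Charging for erasure, and storing a compressed history to avoid it, go back to Landauer (1961), Bennett (1973) and Zurek (1989). In steady state, $e_0$ is the nonpredictive information of Still et al. (2012). Lemma A.2 is a conditional version of Nayak's (1999) entropy argument for quantum automata. Lemma A.5 uses the idea of asymmetric numeral systems (Duda, 2009). Theorem 3.3 uses a dynamical form of the common information of Gács and Körner (1973).

**State tracking.** A fixed cascade of modular counters realizes only solvable groups (Krohn and Rhodes, 1965). Transformers simulate any automaton in logarithmic depth (Liu et al., 2023a), but that construction attends to cached positions. Theorem 4.1 needs no cache. Its telescoping identity is the one used in Kilian's (1988) randomization of group products.

## 3 No Free Forgetting: Memory-Erasure Tradeoff

We first characterize the whole frontier, then its endpoint at sublinear state, and then the worst case. All proofs are in Appendix A.

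### 3.1 The Pareto frontier

Let $X=(X_t)_{t\in\mathbb Z}$ be a stationary source, of which the model reads $X_1,\dots,X_N$. Fix a finite, nonnegative loss $\ell(y_t,X_{t+1})$, such as 0-1 loss or log loss on positive predictions. The loss of a model is its expected average over positions. For a finite-state model we take the $\limsup$ in $N$.

Call $(R,D)$ *achievable* if, for every $\epsilon>0$ and all large $N$, some hybrid with receptive field $W$ has $M\le(R+\epsilon)N$ and loss at most $D+\epsilon$.

**Theorem 3.1.** *Let $X$ be stationary and ergodic. Then $(R,D)$ is achievable if and only if, for every $\epsilon>0$, some finite-state model has $e_W\le R+\epsilon$ and loss at most $D+\epsilon$. For each $\epsilon$, the depth of the hybrids can be taken independent of $N$.*

For recall tasks the optimization can be solved. A task is *synchronizing* if some word sends all states to one state. On i.i.d. inputs of full support, the infinite past then determines a stationary state $Q^*_t$.

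**Theorem 3.2.** *Fix a synchronizing task and i.i.d. inputs of full support. Consider the rates $R$ such that, for every $\epsilon>0$ and all large $N$, some hybrid with receptive field $W$ and $M\le RN$ computes the task with average error probability at most $\epsilon$. Their infimum is*
$$R_W=I(Q^*_0;X_{-W}\mid X_{-W+1:0}).$$

### 3.2 What a sublinear state can predict

A $\sigma$-algebra $\mathcal R_0$, with time shifts $\mathcal R_t$, is a *reversible factor* of $X$ if, up to null sets,

1. $\mathcal R_t\subseteq\sigma(X_{\le t})\cap\sigma(X_{>t-W})$, and
2. $\mathcal R_{t-1}\vee\sigma(U_t)=\mathcal R_t\vee\sigma(U_t)$, where $U_t=X_{t-W:t}$.

Examples are a topic that stays fixed for the entire stream, or a running parity that is revealed from time to time. Both conditions are preserved by joins, so there is a largest reversible factor $\mathcal R^*$. Put
$$D_W=H(X_1\mid\mathcal R^*_0,U_0).$$

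**Theorem 3.3.** *For every stationary source, any sequence of hybrids with receptive field $W$ and $M=o(N)$ has log loss at least $D_W-o(1)$. If $I(X_{\le0};X_{\ge1})<\infty$, some such sequence has log loss $D_W+o(1)$.*

The finiteness condition holds for every hidden Markov source with finitely many states.

### 3.3 Worst-case inputs

Write $q\alpha$ for the state reached from $q$ by the word $\alpha$. A task has an *overwrite pattern* if there are states $q$ and $p\ne p'$, words $\alpha,\alpha'$ of equal length, a nonempty word $\beta$ and a word $\gamma$ with
$$q\alpha=p,\quad q\alpha'=p',\qquad p\beta=p,\quad p'\beta=p',\qquad p\gamma=p'\gamma=q.$$
That is, the task can store a bit, hold it for arbitrarily long, discard it, and start again.

**Theorem 3.4.** *Fix a task, and consider hybrids that are correct on all inputs of length $N$.*

1. *If the task has an overwrite pattern, the least state size satisfies $M+1=\Theta(N/(W+1))$, uniformly in $0\le W<N$. Hence the least total memory $M+W$ is $\Theta(\sqrt N)$.*
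2. *Otherwise $W=O(1)$ and $M=O(\log N)$ suffice.*

## 4 The Reversible Construction

To simulate a finite-state model, we append what it erases to a compressed history. Each step then becomes a permutation, and it remains to multiply permutations using additive layers. These permutations need not commute, or even generate a solvable group.

**Theorem 4.1.** *Fix a finite group $G$. For every $k\ge0$, the running products $a_t\cdots a_1$ of all inputs in $G^N$ are computed by a hybrid with $W=0$, $O(k+1)$ additive layers and $M=O(k+1+N/2^k)$. In particular, $O(\log N)$ layers and bits suffice.*

*Conversely, if $G$ is not solvable, every hybrid with $W=0$ and $L\ge1$ additive layers that computes these products has $M\ge(N-1)4^{-L}$.*

The idea is to let a counter make blind guesses. We identify its values with group elements, change it whenever the input is not the identity, and pass the discrepancy to the next layer. With probability $1/|G|$ the discrepancy is the identity, and the higher layers have nothing to do. A constant number of layers, with a fixed table of guesses, then halves the number of nontrivial inputs in *every* stream, up to an additive constant.

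## 5 Results

We now apply the theorems to the design choices from Section 1.

**Token shifts.** For the task $y_t=x_{t-\tau}$, the state consists of the last $\tau$ tokens. Theorem 3.2 gives $R_W=H(X_0)$ whenever $W<\tau$. Pure linear attention of any depth therefore needs as much state to output the previous token as to store the whole input. This proves a quantitative form of the hypothesis of Arora et al. (2024).

**Recall with overwrites.** Each token is a pair of one of $n$ keys and one of $v\ge2$ values. The model must output the value last paired with that key. A finite-state model needs only $n\log v$ bits.

**Corollary 5.1.** *If the keys are i.i.d. with probabilities $p_1,\dots,p_n>0$ and the values are independent and uniform, then*
$$R_W=\log v\cdot\sum_{j=1}^np_j(1-p_j)^W.$$
*On worst-case inputs that may also contain filler tokens, with $v\ge n$ and $n+W<N$, the least state size is $\Theta\big(Nn\log v/(n+W)\big)$, with absolute constants.*

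Thus a hybrid pays permanently for each value that is still live when it leaves the window.

**Language modeling.** Say that a source *can restart* if some probability measure $\nu$ on futures is absolutely continuous with respect to $\Pr(X_{\ge1}\in\cdot\mid X_{\le0})$ for almost every past. One example is a stream of independent documents in which the end-of-document token always has positive probability.

**Corollary 5.2.** *If a stationary source can restart, then $D_W=H(X_1\mid X_{-W:0})$. Asymptotically, a linear attention state of $o(N)$ bits gives no improvement over the local layers alone.*

## 6 Conclusion

The state of a decay-free hybrid is determined by how much a recurrent model would have to forget. Windows reduce this cost by handling short-lived information, and depth makes reversible bookkeeping nearly free. No feature map avoids the cost that remains.

These results concern representation on long contexts. The constructions use unrestricted position-wise maps and large constants, and the lower bounds need not bind at a few thousand tokens. We leave open whether $D_W$ is attained for every source with infinite mutual information between past and future.

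## Appendix A: Theoretical Results

### A.1 Introduction

We first show that hybrids are reversible and derive the lower bounds. We then build three primitives and use them for the upper bounds.

**Notation.** We write $\theta$ for the shift on sequences. In constructions, each hidden vector carries along whatever the lower layers computed at its position. A *slot* is a coordinate of an additive state that is written at most once.

### A.2 The Models Are Reversible

**Lemma A.1.** *For every hybrid there are functions $f_t,b_t,o_t$ such that, on every input,*
$$S_t=f_t(S_{t-1},u_t),\qquad S_{t-1}=b_t(S_t,u_t),\qquad y_t=o_t(S_t,u_t).$$

*Proof.* We induct on the number of layers, the case of no layers being trivial. Suppose the claim holds for a stack with receptive field $W'$, state $S$ and output $h$.

If the next layer is additive, then $h_t$ is a function of $(S_t,u_t)$, and also of $(S_{t-1},u_t)$. The increment $\varphi_t(h_t)$ can therefore be computed from either side and then added or subtracted.

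If the next layer is local with lookback $w$, the state is unchanged. Applying $b_t,b_{t-1},\dots$ recovers $S_{t-1},\dots,S_{t-w}$ from $S_t$ and $x_{t-w-W':t}$. The output functions then give $h_{t-w},\dots,h_t$. Positions before 1 are padding. ∎

In particular, at a given time $t$, the pair $(S_t,x_{t-W+1:t})$ determines the outputs on every continuation.

**Lemma A.2.** *For any random input and any $k\ge1$,*
$$\sum_{t=k}^N I(S_t;X_{t-W-k+1:t-W}\mid X_{>t-W})\le kM.$$

*Proof.* Let $H_t=H(S_t\mid X_{>t-W})\in[0,M]$. Given $X_{>t-k-W}$, the states $S_t$ and $S_{t-k}$ determine each other by Lemma A.1. Hence $H(S_t\mid X_{>t-k-W})=H_{t-k}$. The $t$-th summand equals $H_t-H_{t-k}$, and the sum telescopes. ∎

### A.3 The Lower Bounds

#### A.3.1 Necessity in Theorem 3.1

Given a hybrid for length $N$, form a finite-state model that stores $S_t$ and the position modulo $N$. It restarts every $N$ steps and masks tokens that precede the restart. By stationarity its loss is that of the hybrid. By Lemma A.1 it erases nothing except at restarts, where it erases at most $M$ bits. Thus $e_W\le M/N$. ∎

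#### A.3.2 Lower bound in Theorem 3.2

Let $\mu$ be the least token probability, $\epsilon_t$ the error probability at position $t$, and $V_t=X_{t-W+1:t}$.

For $W<t\le N-|\mathcal Q|$, the pair $(S_t,V_t)$ determines the hybrid's outputs on all continuations of length $|\mathcal Q|$. If these outputs are all correct, they identify $Q_t$. Each continuation has probability at least $\mu^{|\mathcal Q|}$. So $Q_t$ can be decoded from $(S_t,V_t)$ with error probability
$$\eta_t\le\mu^{-|\mathcal Q|}\sum_{j=1}^{|\mathcal Q|}\epsilon_{t+j}.$$

Tokens after $t$ are independent of everything up to $t$, so Lemma A.2 with $k=1$ gives
$$M\ge\sum_t I(S_t;X_{t-W}\mid V_t)\ge\sum_t\big[I(Q_t;X_{t-W}\mid V_t)-H(Q_t\mid S_t,V_t)\big].$$
The first term tends to $R_W$, because $Q_t=Q_t^*$ once a synchronizing word has occurred. By Fano's inequality and concavity, the average of the second term tends to zero with the average error. ∎

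#### A.3.3 Lower bound in Theorem 3.3

We extract a reversible factor from the sequence of hybrids. Pass to a subsequence along which the loss converges to its $\liminf$, and fix a nonprincipal ultrafilter on it. Every bounded sequence in $L^2$ has a weak limit along this ultrafilter.

Let $S^N_t[j]$ be the state of the length-$N$ hybrid after it reads the $t$ tokens $X_{j-t+1:j}$. For any family $\chi=(\chi^N_t)$ of $[0,1]$-valued functions on states, let
$$\Phi_\chi=\text{weak-}\lim_N\ \frac1N\sum_{t=1}^N\chi^N_t(S^N_t[0]).$$
Changing a bounded number of summands does not affect this limit. Let $\mathcal G_0$ be the $\sigma$-algebra generated by all the $\Phi_\chi$.

*The past determines $\mathcal G_0$.* Each average is a function of $X_{\le0}$, and such functions form a weakly closed subspace of $L^2$.

*The future determines $\mathcal G_0$.* Fix $k$ and a function $\psi$ of $X_{>-W-k}$ with $|\psi|\le1$. Put $\psi'=\mathbb E[\psi\mid X_{>-W}]$, and let $I_t$ be the $t$-th summand in Lemma A.2. Applying Pinsker's inequality conditionally on $X_{>-W}$, then Jensen's inequality and stationarity, gives
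$$\big|\mathbb E[\chi^N_t(S^N_t[0])(\psi-\psi')]\big|\le2\sqrt{I_t}\qquad(t\ge k).$$
The average over $t$ is at most $2\sqrt{kM/N}+O(k/N)$, which tends to zero. Hence $\Phi_\chi-\mathbb E[\Phi_\chi\mid X_{>-W}]$ is orthogonal to $\psi$. As $k$ varies, these $\psi$ span a dense subspace. So $\Phi_\chi$ is a function of $X_{>-W}$.

*The evolution is reversible.* For $t>W$, on the event $U_0=u$ we have $S^N_t[0]=f^N_t(S^N_{t-1}[-1],u)$. Define $\tilde\chi^N_{t-1}(s)=\chi^N_t(f^N_t(s,u))$. Taking weak limits,
$$\Phi_\chi\,\mathbf 1[U_0=u]=(\Phi_{\tilde\chi}\circ\theta^{-1})\,\mathbf 1[U_0=u].$$
Thus $\mathcal G_0\subseteq\mathcal G_{-1}\vee\sigma(U_0)$. The same argument with $b_t^N$ gives $\mathcal G_{-1}\subseteq\mathcal G_0\vee\sigma(U_0)$. Therefore $\mathcal G$ is a reversible factor, and $\mathcal G_0\subseteq\mathcal R_0^*$.

*The loss.* Let $\bar y_N$ be the average over $t$ of the distribution predicted after reading $X_{1-t:0}$. Apply the construction to the families $\chi^N_t=o^N_t(\cdot,u)(a)$, for each window $u$ and token $a$. This shows that $\bar y_N$ converges weakly to a probability vector $\bar y$ that is measurable in $\mathcal G_0\vee\sigma(U_0)$.

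It follows that $Y_N=\bar y_N(X_1)$ converges weakly to $Y=\bar y(X_1)$. By stationarity and Jensen's inequality, the hybrid's loss is at least $\mathbb E[-\log Y_N]$. For $\eta>0$, convexity gives
$$-\ln Y_N\ge-\ln(Y+\eta)-\frac{Y_N-Y}{Y+\eta},$$
and the expectation of the last term tends to zero. Letting $\eta\downarrow0$, the limiting loss is at least
$$\mathbb E[-\log Y]\ge H(X_1\mid\mathcal G_0,U_0)\ge D_W.\qquad∎$$

#### A.3.4 Lower bound in Theorem 3.4

Take the least $j$ with $j|\beta|\ge W$. Consider inputs made of a fixed word leading to $q$, followed by $r$ blocks, each equal to $\alpha\beta^j\gamma$ or $\alpha'\beta^j\gamma$. Leaving $|\mathcal Q|$ positions unused, we can take $r=\lfloor(N-C)/(W+C)\rfloor$ for a constant $C$.

Suppose two of these $2^r$ inputs end in the same additive state. Consider the last block in which they differ, and let $t$ be the end of its segment $\beta^j$. The inputs agree after position $t-W$, so running Lemma A.1 backward shows that they have the same $S_t$.

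From time $t$ the hybrid then behaves identically on every continuation, although the task is in the distinguishable states $p$ and $p'$. This is a contradiction, so $M\ge r$. ∎

#### A.3.5 Lower bound in Theorem 4.1

Let $A_t$ be the set of additive states reachable at time $t$, and fix $1\le t<N$. A state $s\in A_t$ determines the running product $P(s)$, since we can append the identity token and read the output.

At time $t$, the token $a$ acts on $\prod_i\Gamma_i$ by a permutation $\pi_a$ that translates each coordinate by a function of the earlier coordinates. All such permutations form a group of derived length at most $L$, because dropping the last coordinate is a homomorphism with abelian kernel.

Put $\eta=1-|A_{t-1}|/|A_t|$. The permutation $\sigma_a=\pi_a\pi_1^{-1}$ maps $\pi_1A_{t-1}$ onto $\pi_aA_{t-1}$, and there it multiplies $P$ on the left by $a$. Both sets have density $1-\eta$ in $A_t$.

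Since $G$ is not solvable, the $L$-fold nested commutator, a word of length $4^L$, takes a value $z\ne1$ on some elements of $G$. The same word in the corresponding $\sigma_a$ is the identity. Apply it letter by letter to $A_t$, discarding any point that lies outside the dense set for the next letter. Each letter discards at most $\eta|A_t|$ points.

A surviving point $s$ would satisfy $P(s)=zP(s)$, so none survives. Thus $\eta\ge4^{-L}$, and $\log|A_t|-\log|A_{t-1}|\ge4^{-L}$. Summing over $t$ gives the bound. ∎

### A.4 The Upper Bounds

#### A.4.1 Additive primitives

An *event* of a stream $(a_t)$ in $G$ is a time $t$ with $a_t\ne1$.

**Proposition A.3 (The Halving primitive).** *For every finite group $G$ there are a constant $m$ and a stack of $m+1$ constant-size additive layers with the following property. On any stream $(a_t)$ with $E$ events, the stack outputs $\gamma_t,a'_t\in G$ such that*
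$$a_t\cdots a_1=\gamma_t\,a'_t\cdots a'_1,$$
*and $(a'_t)$ has at most $(E+m)/2$ events.*

*Proof.* Let $g=|G|\ge2$, and fix a bijection $\Lambda:\mathbb Z_g\to G$ with $\Lambda(0)=1$. Choose $m$ so that $\rho=(1-1/g)^m<(2g^2)^{-2}$.

The first layer keeps the number $\kappa_t$ of events so far, modulo $m$. Put $a^0=a$. Given a table $\xi\in\mathbb Z_g^{m\times m}$, the remaining layers $i=1,\dots,m$ compute
$$r^i_t=r^i_{t-1}+\xi_{i,\kappa_t}\mathbf 1[a^{i-1}_t\ne1],\qquad a^i_t=\Lambda(r^i_t)^{-1}\,a^{i-1}_t\,\Lambda(r^i_{t-1}).$$
The increment does not depend on $r^i$, and $r^i_{t-1}$ is recovered by subtracting it. So these are valid additive layers.

If $a^{i-1}_t=1$, then $a^i_t=1$. Telescoping gives $a^{i-1}_t\cdots a^{i-1}_1=\Lambda(r^i_t)\,a^i_t\cdots a^i_1$. We therefore take $a'=a^m$ and $\gamma_t=\Lambda(r^1_t)\cdots\Lambda(r^m_t)$.

It remains to choose $\xi$, which we draw uniformly at random. Split the events into periods of $m$. Fix the $m$ counter values at the start of a period and the $m$ inputs during it. Within the period each entry of $\xi$ is used at most once. Reveal the entries in order of time and then of layer.

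Whenever $a^{i-1}_t\ne1$, the fresh entry makes $a^i_t$ uniform on $G$. So each event survives all the layers with conditional probability $\rho$. The probability that at least $m/2$ events survive is at most $2^m\rho^{m/2}$.

There are at most $g^{2m}$ choices of counters and inputs, and $(2g^2\sqrt\rho)^m<1$. Hence one table works for all choices. By causality it also works for an incomplete last period. At most $\lceil E/m\rceil m/2\le(E+m)/2$ events survive. ∎

*Proof of the upper bound in Theorem 4.1.* Apply Proposition A.3 $k$ times, leaving at most $E=\lfloor N/2^k\rfloor+m$ events. One more layer counts these events modulo $E+1$. Another writes the $j$-th event into slot $j$ of $\mathbb Z_g^E$. The output map multiplies the $k$ elements $\gamma_t$ by the recorded events. ∎

**Proposition A.4 (The Restart primitive).** *Fix a finite set $\Omega$, a point $\omega_0\in\Omega$, a period $T$, and permutations $\pi_t(u)$ of $\Omega$. Consider the machine that applies $\pi_t(u_t)$ at time $t$ and is reset to $\omega_0$ before each block of $T$ steps. For every $\epsilon>0$ and all large $N$, a hybrid of constant depth and receptive field $W$ computes its state before and after each step, using*
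$$M\le\Big(\frac{\log|\Omega|}{T}+\epsilon\Big)N.$$

*Proof.* One local layer forms $u_t$. Theorem 4.1, with $G=\mathrm{Sym}(\Omega)$ and a large constant $k$, computes $P_t=\pi_t(u_t)\cdots\pi_1(u_1)$ using at most $\epsilon N/2$ bits. This also gives $P_{t-1}=\pi_t(u_t)^{-1}P_t$.

At the first step $s$ of each block, a final layer writes the single point $\omega=P_{s-1}^{-1}(\omega_0)$ into that block's slot. Throughout the block, the required states are $P_{t-1}(\omega)$ and $P_t(\omega)$. The slots take $\lceil N/T\rceil\log|\Omega|$ bits. ∎

**Lemma A.5 (The Append primitive).** *For every finite positive probability vector $(\lambda_p)$ there is an injection $(p,z)\mapsto z'$, with $z,z'$ positive integers, such that $z'\le z/\lambda_p$.*

*Proof.* Sort the pairs by $z/\lambda_p$, and let $z'$ be the rank of $(p,z)$. This rank is at most $\sum_{p'}\lfloor\lambda_{p'}z/\lambda_p\rfloor\le z/\lambda_p$. ∎

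#### A.4.2 Sufficiency in Theorem 3.1

Fix a finite-state model with erasure rate $e$ and loss $D$, and fix $\epsilon>0$. The model has finitely many outputs, so their loss is bounded by some $B$.

A *run* consists of $K$ steps from $q_0$, with earlier tokens masked. For the run on $X_{1:K}$, let $\lambda_j(p\mid q,u)=\Pr(Q_{j-1}=p\mid Q_j=q,U_j=u)$. Define its cost as
$$C=\log|\mathcal Q|+\sum_{j=1}^K\log\frac1{\lambda_j(Q_{j-1}\mid Q_j,U_j)}.$$
For all large $K$, we have $\mathbb EC\le K(e+\epsilon)$, and the loss of a run is at most $D+\epsilon$.

*Making runs reversible.* Adjoin an integer $z$, initially 1. At step $j$, on window $u$, send $(p,z)$ to $(q,z')$. Here $q=\delta(p,u)$, and $z'$ is given by Lemma A.5 for the support of $\lambda_j(\cdot\mid q,u)$. For each $j$ and $u$ this is a partial injection, and it is almost surely defined along the run.

At the end of step $K$, also send $(q,z)$ to $(q_0,z')$, using Lemma A.5 with the uniform distribution on $\mathcal Q$. Throughout any sequence of runs, $\log z$ is at most the sum of their costs.

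*Concentrating the cost.* A *block* consists of $K$ groups, each made of $J$ consecutive runs and one idle step. Its length is $T=K(JK+1)$. The idle steps are needed because $\theta^K$ may not be ergodic.

By the ergodic theorem, $C_J=\frac1J\sum_{j<J}C\circ\theta^{jK}$ converges in $L^1$ to a $\theta^K$-invariant function $C^*$. The mean cost of a run in group $i\in\{0,\dots,K-1\}$ is $C_J\circ\theta^{i(JK+1)}$. Its $L^1$ distance from $C^*\circ\theta^i$ equals $\|C_J-C^*\|_1$.

The function $\frac1K\sum_{i<K}C^*\circ\theta^i$ is $\theta$-invariant, so it equals $\mathbb EC$ almost surely. Hence the total cost of a block, divided by $T$, converges in $L^1$ to $\mathbb EC/K$. It is therefore at most $e+2\epsilon$ with probability tending to 1 as $J\to\infty$.

*Simulating a block.* Let $\Omega=\mathcal Q\times\{1,\dots,\lfloor2^{T(e+2\epsilon)}\rfloor\}$. Restrict each partial injection to the points of $\Omega$ that it maps into $\Omega$, and extend it arbitrarily to a permutation. Apply Proposition A.4 with $\omega_0=(q_0,1)$, and apply the model's output rule to the simulated state.

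Every block of cost at most $T(e+2\epsilon)$ is simulated exactly. Other blocks, idle steps and the final incomplete block cost at most $B$ per position. For large $J$, and then large $N$, the loss is at most $D+2\epsilon$ and $M\le(e+4\epsilon)N$. ∎

#### A.4.3 Upper bound in Theorem 3.2

Use the task itself as the finite-state model. The state $Q_0^*$ is a function of $(Q^*_{-1},X_0)$, and $X_0$ is independent of the past. Hence
$$\begin{aligned}e_W&=H(Q^*_{-1}\mid X_{-W:0})-H(Q^*_0\mid X_{-W:0})\\&=H(Q^*_0\mid X_{-W+1:0})-H(Q^*_0\mid X_{-W:0})=R_W.\end{aligned}$$
Now apply the construction of Section A.4.2. A restarted run agrees with the true state once a synchronizing word has occurred, which takes $O(1)$ steps in expectation. The average error is therefore arbitrarily small for large $K$, $J$ and $N$. ∎

#### A.4.4 Upper bound in Theorem 3.3

By condition 1, every finite partition in $\mathcal R_0^*$ has entropy at most
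$$I(X_{\le0};X_{>-W})\le I(X_{\le0};X_{\ge1})+W\log c<\infty.$$
So $\mathcal R_t^*$ is generated by a countably valued stationary variable $Z_t$ of finite entropy. By condition 2, $Z_t$ and $Z_{t-1}$ determine each other given $U_t$. Each window $u$ thus induces a partial injection $Z_{t-1}\mapsto Z_t$.

Fix $\epsilon\in(0,1)$. Since $Z_t$ is a function of the past, there are $k>W$ and an estimator $\hat z$ with $\Pr(\hat z(X_{1:k})\ne Z_k)\le\epsilon$.

Let $\iota(z)=-\log\Pr(Z_0=z)$ and $\mathcal Z=\{z:\iota(z)\le\epsilon T\}$. Then $|\mathcal Z|\le2^{\epsilon T}$, and for large $T$,
$$\Pr(Z_j\notin\mathcal Z\text{ for some }1\le j\le T)\le\epsilon^{-1}\,\mathbb E\big[\iota(Z_0)\,\mathbf 1[\iota(Z_0)>\epsilon T]\big]\le\epsilon.$$

Apply Proposition A.4 with $\Omega=\mathbb Z_c^k\times\mathcal Z$, an initial point $(0,z_0)$, and the following permutations in each block.

1. Step $j\le k$ adds the current token to coordinate $j$.
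2. Step $k$ then swaps $z_0$ with the estimate $\hat z$ computed from these coordinates, if that estimate lies in $\mathcal Z$.
3. Each later step applies the partial injection for its window, restricted to $\mathcal Z$ and extended to a permutation.

With probability at least $1-2\epsilon$, the last coordinate equals $Z_j$ for all $k\le j\le T$. From the simulated value $z$ and window $u$, predict $(1-\epsilon)\Pr(X_1=\cdot\mid Z_0=z,U_0=u)+\epsilon/c$. Where this is undefined, predict uniformly. The loss on a block is at most
$$D_W+\log\frac1{1-\epsilon}+\Big(2\epsilon+\frac kT\Big)\log\frac c\epsilon,$$
and $M/N\le2\epsilon+(k\log c)/T$. Take $T\ge k/\epsilon$, and let $\epsilon$ tend to zero sufficiently slowly with $N$. ∎

#### A.4.5 Upper bounds in Theorem 3.4

*Part 1.* Cut the input into blocks of length $W+1$. At the end of each block, compute its transition map $\mathcal Q\to\mathcal Q$ from the window and write it into a slot. The slots and the current window determine the output, and $M=O(N/(W+1))$.

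*Part 2.* Suppose there is no overwrite pattern, and let $W=|\mathcal Q|^2$. Consider two paths $p_0,\dots,p_{W+1}$ and $p'_0,\dots,p'_{W+1}$ on the same word, inside one strongly connected component. We claim that $p_{W+1}=p'_{W+1}$ implies $p_W=p'_W$.

If not, the pairs $(p_i,p'_i)$ for $i\le W$ all have distinct entries, and one pair $(p,p')$ repeats. This gives a nonempty word $\beta$ fixing both states and a word $\gamma$ sending both to $q=p_{W+1}$. Choose words $\zeta,\zeta'$ with $q\zeta=p$ and $q\zeta'=p'$. Then $\alpha=\zeta'\gamma\zeta$ and $\alpha'=\zeta\gamma\zeta'$ have equal length and complete an overwrite pattern. This proves the claim.

So for each window $u$, the map $p_W\mapsto p_{W+1}$, taken over paths on $u$ that stay in one component, is injective. Extend it to a permutation $\pi(u)$ of $\mathcal Q$, and use the identity for padded windows. Compute $P_t=\pi(u_t)\cdots\pi(u_1)$ in $O(\log N)$ bits by Theorem 4.1.

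The task visits at most $|\mathcal Q|$ components, entering them at times $0=\tau_1<\tau_2<\cdots$. We use three additive layers for each visit. Suppose inductively that the lower layers supply $(\tau_i,Q_{\tau_i})$ from time $\tau_i$ onward.

1. Up to time $\tau_i+W$, the true state can be computed from this pair and the window. At that time, the first layer writes $\omega=P_t^{-1}(Q_t)$ into a slot. Afterward, $P_t(\omega)=Q_t$ for as long as the path stays in the component. At each $t>\tau_i$ we thus have an estimate $\hat Q_{t-1}$ that is correct whenever $t\le\tau_{i+1}$.
2. The second layer counts, modulo $N+1$, the times $t>\tau_i$ at which $\delta(\hat Q_{t-1},x_t)$ lies outside the component. The first such time is $\tau_{i+1}$.
3. At that first time, the third layer writes $(t,\delta(\hat Q_{t-1},x_t))$ into a slot.

Each visit costs $O(\log N)$ bits. At position $t$, the output is $o(\hat Q_{t-1},x_t)$, using the last visit with $\tau_i<t$. ∎

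### A.5 Proofs of the Corollaries

*Proof of Corollary 5.1.* The state of the task is the table of current values, and writing every key synchronizes it. Given the last $k$ tokens, the values of the keys absent from them are independent and uniform. Hence
$$H(Q_0^*\mid X_{-k+1:0})=\log v\cdot\sum_j(1-p_j)^k.$$
Subtracting the case $k=W+1$ from the case $k=W$ gives $R_W$.

For the worst case, repeat Section A.3.4 with blocks that write arbitrary values to all $n$ keys and then contain $W$ fillers. There are $v^n$ choices per block, and one further token distinguishes any two tables. So $M\ge\lfloor(N-1)/(n+W)\rfloor\,n\log v$.

Conversely, in Part 1 of Section A.4.5, the effect of a block is described by at most $\min(n,W+1)$ key-value pairs. So $M\le\frac N{W+1}\min(n,W+1)\log(nv+1)$. The two bounds agree up to an absolute constant. ∎

*Proof of Corollary 5.2.* By condition 1, the indicator of an event in $\mathcal R_0^*$ almost surely equals both some $F(X_{\le0})$ and some $F'(X_{-W+1:0},X_{\ge1})$. For almost every past, this equality holds almost surely under the conditional law of the future. It therefore also holds $\nu$-almost surely. Integrating,
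$$F(X_{\le0})=\int F'(X_{-W+1:0},\cdot)\,d\nu .$$
Hence $\mathcal R_0^*\subseteq\sigma(X_{-W+1:0})$ and $D_W=H(X_1\mid X_{-W:0})$. A single local layer approaches this loss with $M=0$. ∎
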